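\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}

\title{Comparing regression curves in $L^1$ without a model:\\ a sharp condition for root-$n$ inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the area between two regression curves when neither a parametric model nor any smoothness is assumed. If the sign of their difference lies in a countable union of classes of finite Gaussian width, we construct an estimator that is asymptotically normal at the rate $\sqrt n$. It yields confidence intervals and equivalence tests of exact asymptotic level, whatever the set on which the curves coincide. The result is sharp in the following sense. Suppose that one curve falls below the other on intervals (or cubes) with unknown locations and sizes at most $v_1\ge v_2\ge\dots$. Then root-$n$ inference is possible if and only if $\sum_i\sqrt{v_i\log(e/v_i)}<\infty$, and the condition remains necessary for infinitely differentiable curves.
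\end{abstract}

\noindent Keywords: equivalence testing, comparison of curves, Gaussian width, median of means, moment matching

\noindent AMS Subject classification: 62G08; 62G10; 62G20

\section{Introduction}

Whether two treatments or two patient populations may be regarded as interchangeable is often decided by comparing two regression functions $m_1$ and $m_2$, for instance two dose response curves. Data cannot confirm that the curves are equal. One therefore fixes a tolerance $\epsilon>0$ and tests
\begin{equation}\label{hyp}
H_0: d_1\ge\epsilon\quad\text{versus}\quad H_1: d_1<\epsilon,
\qquad\text{where } d_1=\int_\X|\theta(x)|\,dx,\quad \theta=m_1-m_2 .
\end{equation}
The corresponding problem for the maximal deviation was treated by Gsteiger et al.\ (2011) and Dette et al.\ (2018), among others. The area $d_1$ was investigated by Bastian et al.\ (2023a). For correctly specified, smooth and identifiable parametric models, their Theorem 2.1 shows that the plug-in estimator converges at the rate $\sqrt n$. The limit depends on the set $\mathcal N=\{x:\theta(x)=0\}$ and is in general not normal. Their tests either estimate $\mathcal N$ or require that it has Lebesgue measure zero. For multinomial data, Bastian et al.\ (2023b) showed that the constrained bootstrap remains valid, though possibly conservative, without such a requirement.

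These results concern finitely many parameters, and smoothness is no substitute for a model. Over a ball of $\beta$-smooth functions on an interval, the minimax rate for the $L^1$-norm is only $(n\log n)^{-\beta/(2\beta+1)}$ (Lepski et al., 1999; Han et al., 2020). The closest positive results concern the value of an optimal treatment rule, which is related to $d_1$ through $|\theta|=2\max(\theta,0)-\theta$. Luedtke and van der Laan (2016) introduced a sequential estimator with a normal limit. It requires that the sign of $\theta$ can be learned with a loss of order $o_\PP(n^{-1/2})$, which they verify under a margin condition, that is, a bound on the measure of $\{0<|\theta|<t\}$. The smoothing approach of Whitehouse et al.\ (2025) also uses a condition of this type. Luedtke and Chambaz (2020) obtained a loss of the required order, without a margin condition, for empirical risk minimization over a given Donsker class.

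In this paper we go beyond Donsker classes and determine, on a natural scale, the exact point at which root-$n$ inference becomes impossible. In Section \ref{sec2} we prove a central limit theorem for measurable curves and errors with only two moments. The sole structural assumption is that a sign of $\theta$ belongs to one of countably many classes of finite Gaussian width. The limit does not involve $\mathcal N$, so that \eqref{hyp} can be tested with a normal quantile. We use the sequential scheme of Luedtke and van der Laan (2016); the new ingredient is the estimator of the sign and its analysis. In Section \ref{sec3} we prove the matching impossibility result. Proofs are collected in Section \ref{sec4}.

Without a model, $d_1$ is not identified from a fixed finite set of covariates. In contrast to Bastian et al.\ (2023a), we therefore need a design that fills the covariate region. As in their work, statements on level and coverage are limits for fixed curves.

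\section{Inference for the area between the curves}\label{sec2}

Let $\X\subset\mathbb R^d$ be compact and scaled to have Lebesgue measure $\lambda(\X)=1$. Group $\ell=1,2$ contributes $n_\ell$ independent identically distributed pairs $(X_{\ell,i},Y_{\ell,i})$ with
\begin{equation}\label{model}
Y_{\ell,i}=m_\ell(X_{\ell,i})+\eta_{\ell,i},\qquad \E[\eta_{\ell,i}\mid X_{\ell,i}]=0,\qquad \E[\eta_{\ell,i}^2\mid X_{\ell,i}=x]=\sigma_\ell^2(x).
\end{equation}
The groups are independent and $n=n_1+n_2$. The covariates have known densities $p_\ell$ on $\X$, and $M\ge1$ is a known bound for $1/p_\ell$ and $m_\ell^2+\sigma_\ell^2$.

A \emph{sign of $\theta$} is a measurable function $s:\X\to\{-1,1\}$ with $s\theta=|\theta|$ almost everywhere. Its values on $\mathcal N$ are arbitrary. Let $W$ be the centred Gaussian process on $L^2(\lambda)$ with covariance $\langle f,g\rangle=\int fg\,d\lambda$. The \emph{Gaussian width} of a subset of $L^2(\lambda)$ is the supremum of $\E\max_{f\in F}|W(f)|$ over its finite subsets $F$. We call a non-empty class $\Sc$ of $\{-1,1\}$-valued functions \emph{admissible} if it is a countable union of classes of finite Gaussian width. Countable unions of admissible classes are again admissible. Finally, define the increasing function
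\[
w(t)=\sqrt{t\log(e/t)}\quad(0<t\le1),\qquad w(0)=0 .
\]

\begin{Ex}\label{ex}
(a) Donsker classes and Vapnik--Chervonenkis (VC) classes have finite width. If two parametric models are given by formulas built from arithmetic operations, exponentials and logarithms, the sets $\{x:m_1(x,b_1)<m_2(x,b_2)\}$ form a VC class (Laskowski, 1992; Wilkie, 1996). There are countably many such formulas. Hence a single admissible class covers all these models, including the E-max, logistic and exponential ones. The parameters need not be identifiable, and only the sign of $\theta$ has to agree with one of the models.

(b) Let $\mathcal C$ be a VC class of measurable subsets of $\X$, such as intervals, cubes or balls. Let $\Sc$ consist of all functions $\pm(1-2\cdot\mathbf 1_U)$, where $U$ is a finite or countable disjoint union of sets $C_i\in\mathcal C$ with
\begin{equation}\label{levy}
\sum_i w(\lambda(C_i))<\infty .
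\end{equation}
We show in Section \ref{secex} that $\Sc$ is admissible. For $\X=[0,1]$ this covers all curves that cross finitely often, with no bound on the number of crossings, and many that cross infinitely often.

The subclass on which the sum \eqref{levy} is at most $1$ is not a Donsker class. Indeed, cut $[0,1]$ into intervals of length $t$ and let $U$ be the union of the $\lfloor 1/w(t)\rfloor$ intervals with the largest values of $W$. As $t\to0$ we have $\lambda(U)\to0$, while $W(\mathbf 1_U)$ stays bounded away from zero in probability.
\end{Ex}

Fix an admissible class $\Sc$. By a theorem of Talagrand (see Lemma \ref{dict}) there are functions $f_1,f_2,\ldots$ such that
\begin{equation}\label{dictionary}
\|f_k\|_2^2\le\frac1{\log(ek)}\qquad\text{and}\qquad \Sc\subset\Big\{s_c:=\sum_kc_kf_k \ :\ c\in\ell^1\Big\}.
\end{equation}
For intervals in Example \ref{ex}(b) one can take the normalized indicators of the dyadic intervals, listed by decreasing length. Let $\K$ be the set of all $c\in\ell^1$ with $|s_c|=1$ almost everywhere, and fix a sequence that is dense in $\K$ with respect to $\|\cdot\|_1$.

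\begin{Alg}[Estimation of a sign from the first $\nu$ observations of each group]\label{alg1}\leavevmode
\begin{itemize}
\item[(1)] Let $g_k$ be the smallest odd integer with $g_k\ge16\log(ek)$. If $g_k>\nu$, put $\hat\mu_k=0$. Otherwise form $g_k$ disjoint batches of size $\lfloor\nu/g_k\rfloor$ from the variables
\[
\frac{f_k(X_{1,i})Y_{1,i}}{p_1(X_{1,i})}-\frac{f_k(X_{2,i})Y_{2,i}}{p_2(X_{2,i})},\qquad i=1,\dots,\nu,
\]
and let $\hat\mu_k$ be the median of the batch means.
\item[(2)] Let $\hat c$ be the first element of the dense sequence at which
\[
\Psi(c)=\sqrt\nu\sum_kc_k\hat\mu_k-50M\|c\|_1-\|c\|_1^2
\]
is at least $\sup_\K\Psi-1/\nu$. Return $\hat s^{(\nu)}=s_{\hat c}$.
\end{itemize}
\end{Alg}

Only finitely many $\hat\mu_k$ are non-zero. Thus $\Psi$ is continuous and bounded above, and $\hat c$ is well defined and measurable. The median of means goes back to Nemirovsky and Yudin (1983). Robust mean estimators were combined with chaining by Bartl and Mendelson (2025) to obtain uniform errors of order $\nu^{-1/2}$. Here we need a loss of smaller order, and this is achieved by the penalty in step (2).

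\begin{Alg}[Estimation of the area]\label{alg2}\leavevmode
\begin{itemize}
\item[(1)] Put $B=\lfloor\min(n_1,n_2)^{1/2}\rfloor$, $a_\ell=\lfloor n_\ell/B\rfloor$, $a=\min(a_1,a_2)$ and $N_\ell=(B-1)a_\ell$. Form $B$ consecutive blocks of size $a_\ell$ in group $\ell$.
\item[(2)] For $b=2,\dots,B$ use the first $\nu=(b-1)a$ observations of each group to compute $\hat s_b=\hat s^{(\nu)}$. From the same observations compute histogram regression estimates $\hat m_{\ell,b}$ on cubes of side length $\nu^{-1/(2d)}$, truncated to $[-M,M]$.
\item[(3)] For an observation $i$ in block $b\ge2$ of group $\ell$ put
\[
Z_{\ell,i}=\hat s_b(X_{\ell,i})\,\frac{Y_{\ell,i}-\hat m_{\ell,b}(X_{\ell,i})}{p_\ell(X_{\ell,i})}.
\]
\item[(4)] With sums over $i$ running through the blocks $2,\dots,B$, return
\begin{align*}
\hat d_1&=\frac1{B-1}\sum_{b=2}^B\langle\hat s_b,\hat m_{1,b}-\hat m_{2,b}\rangle+\frac1{N_1}\sum_iZ_{1,i}-\frac1{N_2}\sum_iZ_{2,i},\\
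\hat\tau^2&=\frac n{N_1^2}\sum_iZ_{1,i}^2+\frac n{N_2^2}\sum_iZ_{2,i}^2 .
\end{align*}
\end{itemize}
\end{Alg}

\begin{Thm}\label{thm1}
Let Assumptions 1 and 2 in Section \ref{sec4} hold, so that in particular $n/n_1\to\kappa\in(1,\infty)$. If $\theta$ has a sign in the admissible class $\Sc$, then
\begin{equation}\label{clt}
\sqrt n(\hat d_1-d_1)\xrightarrow{d}N(0,\tau^2),\qquad
\tau^2=\kappa\int_\X\frac{\sigma_1^2(x)}{p_1(x)}\,dx+\frac\kappa{\kappa-1}\int_\X\frac{\sigma_2^2(x)}{p_2(x)}\,dx,
\end{equation}
and $\hat\tau^2\to\tau^2$ in probability. If in addition $\lambda(\mathcal N)=0$, then
\begin{equation}\label{lin}
\hat d_1-d_1=\sum_{\ell=1}^2\frac{(-1)^{\ell+1}}{n_\ell}\sum_{i=1}^{n_\ell}\operatorname{sgn}(\theta(X_{\ell,i}))\frac{\eta_{\ell,i}}{p_\ell(X_{\ell,i})}+o_\PP(n^{-1/2}).
\end{equation}
\end{Thm}

The limit in \eqref{clt} does not depend on the curves. It is the same whether they cross, touch, or agree on a part or the whole of $\X$. With the standard normal quantile $z_{1-\alpha}$ we define
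\[
\hat I_n=\big[0,\ \hat d_1+z_{1-\alpha}\hat\tau/\sqrt n\,\big]
\]
and reject $H_0$ in \eqref{hyp} if
\begin{equation}\label{test}
\hat d_1+z_{1-\alpha}\hat\tau/\sqrt n<\epsilon .
\end{equation}

\begin{Thm}\label{thm2}
Under the conditions of Theorem \ref{thm1} with $\tau>0$, we have $\PP(d_1\in\hat I_n)\to1-\alpha$. The test \eqref{test} has the following properties.
\begin{itemize}
\item[(1)] Its rejection probability tends to $\alpha$ if $d_1=\epsilon$, and to $0$ if $d_1>\epsilon$.
\item[(2)] Its rejection probability tends to $1$ if $d_1<\epsilon$. The same is true along every sequence of distributions that satisfy Assumption 1 with the same $M$ and for which $\sqrt n(\epsilon-d_1)\to\infty$.
\end{itemize}
\end{Thm}

\begin{Rem}
(a) If $\lambda(\mathcal N)=0$ and the errors are normal, $\tau^2$ is the information bound even when the sign $s$ is known. Put $\kappa_1=\kappa$ and $\kappa_2=\kappa/(\kappa-1)$, and consider the curves $m_\ell+u(-1)^{\ell+1}\kappa_\ell\,s\,\mathbf 1_{\{|\theta|>t\}}\sigma_\ell^2/p_\ell$. For small $|u|$ their difference still has the sign $s$. The derivative of $d_1$ with respect to $u$ is $\tau_t^2=\sum_\ell\kappa_\ell\int_{\{|\theta|>t\}}\sigma_\ell^2/p_\ell$, and the Fisher information is $n\tau_t^2(1+o(1))$. This gives the bound $\tau_t^2$, which increases to $\tau^2$ as $t\downarrow0$.

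(b) Fixed designs with replications are covered if the number of levels grows. For example, consider Lipschitz curves on $[0,1]$, homoscedastic normal errors, and $n_\ell/k$ observations at the midpoint of each of $k$ equal cells, where $k/\sqrt n\to\infty$ and $k\log n/n\to0$. Draw $\lfloor(1-\delta_n)n_\ell\rfloor$ independent uniform covariates and give each an unused response from its cell. If $\delta_n\to0$ slowly enough, Chernoff's inequality shows that with probability tending to one no cell is exhausted. Replacing the values of $m_\ell$ at the midpoints by those at the drawn covariates costs a Kullback--Leibler divergence of order $n/k^2=o(1)$. The new sample is therefore within $o(1)$ in total variation of a sample from \eqref{model}, and Theorem \ref{thm1} applies to it.
\end{Rem}

\section{A necessary and sufficient condition}\label{sec3}

We now show that \eqref{levy} cannot be weakened for any procedure. It suffices to do this in the simplest instance of \eqref{model}:
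\begin{equation}\label{gauss}
\X=[0,1]^d,\qquad p_1=p_2=1,\qquad m_1=\theta,\qquad m_2=0,
\end{equation}
with standard normal errors independent of the covariates. For a non-increasing sequence $v=(v_i)$ in $(0,1]$, let $\Theta(v)$ be the set of measurable $\theta:\X\to[-1,1]$ such that $\{\theta<0\}$ is a disjoint union of open, possibly empty, cubes $Q_1,Q_2,\ldots$ with $\lambda(Q_i)\le v_i$. Let $\Theta^\infty(v)$ be the set of its infinitely differentiable elements.

\begin{Thm}\label{thm3}
Consider the model \eqref{gauss} under Assumption 2, and let $\alpha,\epsilon\in(0,1)$. The following statements are equivalent.
\begin{itemize}
\item[(1)] $\sum_i\sqrt{v_i\log(e/v_i)}<\infty$.
\item[(2)] There are estimators $T_n$ with $\sqrt n(T_n-d_1)\xrightarrow{d}N(0,\tau^2)$ for every $\theta\in\Theta(v)$.
\item[(3)] There are estimators $T_n$ with $\sqrt n(T_n-d_1)=O_\PP(1)$ for every $\theta\in\Theta^\infty(v)$.
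\item[(4)] There are tests whose rejection probability is at most $\alpha+o(1)$ for every fixed $\theta\in\Theta^\infty(v)$ with $d_1\ge\epsilon$, and tends to $1$ along every sequence in $\Theta^\infty(v)$ with $\sqrt n(\epsilon-d_1)\to\infty$.
\end{itemize}
Under (1), the procedures in (2)--(4) can be chosen independently of $v$. If (1) fails, then for any statistics $T_n$ there is a single $\theta\in\Theta^\infty(v)$ such that
\begin{equation}\label{fail}
\limsup_{n\to\infty}\PP_\theta\big(\sqrt n\,|T_n-d_1|>C\big)\ge\tfrac12\qquad\text{for all }C>0 .
\end{equation}
\end{Thm}

\begin{Rem}
(a) For $v_i=i^{-2}(\log(ei))^{-\gamma}$ with $\gamma\ge0$, root-$n$ inference is possible precisely when $\gamma>3$. The threshold is the same for measurable and for infinitely differentiable curves.

(b) Suppose that (1) fails and that an upper confidence bound has asymptotic coverage at least $1-\alpha>1/2$ at every $\theta\in\Theta^\infty(v)$. By \eqref{fail}, its excess over $d_1$ is not $O_\PP(n^{-1/2})$ for some such $\theta$. No uniformity in $\theta$ is demanded here, so this also applies to bootstrap methods that are justified only for fixed curves.

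(c) Theorem \ref{thm3} shows that Theorem \ref{thm1} is sharp on the whole scale $\Theta(v)$. We do not claim that admissibility is necessary for every class of signs.
\end{Rem}

\section{Proofs}\label{sec4}

We work under the following conditions.
\begin{description}
\item[Assumption 1:] The densities $p_1,p_2$ are known, and there is a known constant $M\ge1$ with $p_\ell\ge1/M$ and $m_\ell^2+\sigma_\ell^2\le M$ on $\X$ for $\ell=1,2$.
\item[Assumption 2:] The sample sizes $n_1,n_2$ are functions of $n=n_1+n_2$, and $n/n_1\to\kappa\in(1,\infty)$ as $n\to\infty$.
\end{description}

\subsection{Proof of Theorem \ref{thm1}}

For a $\{-1,1\}$-valued function $s$ define the loss $D(s)=d_1-\langle s,\theta\rangle\ge0$. Lemma \ref{regret} below shows that
\begin{equation}\label{key}
\sqrt\nu\;\E D(\hat s^{(\nu)})\to0\qquad(\nu\to\infty).
\end{equation}
We first deduce the theorem from \eqref{key}, following the martingale argument of Luedtke and van der Laan (2016). For $i$ in block $b$ of group $\ell$ put
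\[
U_{\ell,i}=\hat s_b(X_{\ell,i})\frac{\eta_{\ell,i}}{p_\ell(X_{\ell,i})},\qquad
U'_{\ell,i}=\frac{\hat s_b\,(m_\ell-\hat m_{\ell,b})}{p_\ell}(X_{\ell,i})-\langle\hat s_b,m_\ell-\hat m_{\ell,b}\rangle .
\]
Then
\begin{equation}\label{dec}
\hat d_1-d_1=-\frac1{B-1}\sum_{b=2}^BD(\hat s_b)+\sum_{\ell=1}^2\frac{(-1)^{\ell+1}}{N_\ell}\sum_i(U_{\ell,i}+U'_{\ell,i}).
\end{equation}
Note that $a\to\infty$, $N_\ell/n_\ell\to1$, and $(B-1)a$ is of order $n$. By \eqref{key}, the first term in \eqref{dec} has expected absolute value
\[
\frac{o(1)}{B-1}\sum_{b=2}^B\big((b-1)a\big)^{-1/2}=o(n^{-1/2}).
\]

Order the observations of both groups by blocks. Since $\hat s_b$ and $\hat m_{\ell,b}$ depend only on earlier blocks, the $U_{\ell,i}$ and the $U'_{\ell,i}$ are martingale differences. The histogram estimate from $\nu$ observations on cubes of side length $h$ is mean square consistent in $L^2(p_\ell\,d\lambda)$ whenever $\E Y^2<\infty$, $h\to0$ and $\nu h^d\to\infty$ (Gy\"orfi et al., 2002, Theorem 4.2). Truncation does not increase its error, and $1/p_\ell\le M^2p_\ell$. Hence
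\begin{equation}\label{hist}
\max_{2\le b\le B}\E\int_\X\frac{(m_\ell-\hat m_{\ell,b})^2}{p_\ell}\,d\lambda\to0,
\end{equation}
and $N_\ell^{-1}\sum_iU'_{\ell,i}$ has second moment $o(1/n)$.

As $\hat s_b^2=1$, the conditional variance of $U_{\ell,i}$ is the constant $\int\sigma_\ell^2/p_\ell$. Moreover, the variables $|U_{\ell,i}|=|\eta_{\ell,i}|/p_\ell(X_{\ell,i})$ are independent of the past and have a fixed square integrable distribution in each group. This implies the conditional Lindeberg condition, and \eqref{clt} follows from the martingale central limit theorem. The law of large numbers gives $N_\ell^{-1}\sum_iU_{\ell,i}^2\to\int\sigma_\ell^2/p_\ell$ in probability. By \eqref{hist}, $N_\ell^{-1}\sum_i\E(Z_{\ell,i}-U_{\ell,i})^2\to0$. Thus $\hat\tau^2$ is consistent.

If $\lambda(\mathcal N)=0$, the inequality
\[
\lambda(\hat s_b\ne\operatorname{sgn}\theta)\le\lambda(|\theta|\le t)+\frac{D(\hat s_b)}{2t}\qquad(t>0)
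\]
shows that $\max_b\E\lambda(\hat s_b\ne\operatorname{sgn}\theta)\to0$. Since $\sigma_\ell^2/p_\ell\le M^2$, replacing $\hat s_b$ by $\operatorname{sgn}\theta$ in $U_{\ell,i}$ changes \eqref{dec} by a term with second moment $o(1/n)$. The same holds for the passage from $N_\ell$ to all $n_\ell$ observations. This proves \eqref{lin}. \qed

\medskip
It remains to justify \eqref{dictionary} and \eqref{key}. We use the following fact twice. If $\|f_k\|_2\to0$, and $c^{(i)}$ is bounded in $\ell^1$ and converges coordinatewise to $c$, then $c\in\ell^1$ and
\begin{equation}\label{cont}
\sum_kc_k^{(i)}f_k\to\sum_kc_kf_k\quad\text{in }L^2(\lambda).
\end{equation}
Indeed, the terms with $k>k_0$ contribute at most $2\sup_i\|c^{(i)}\|_1\sup_{k>k_0}\|f_k\|_2$ to the norm of the difference.

\begin{Lem}\label{dict}
For every admissible class $\Sc$ there is a sequence $(f_k)$ satisfying \eqref{dictionary}.
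\end{Lem}

\begin{proof}
We use the following consequence of the majorizing measure theorem (Talagrand, 1987, Theorem 2). A countable subset of a Hilbert space with finite Gaussian width lies in the closed convex hull of $\{0,h_1,h_2,\dots\}$ for some sequence with $\sup_k\|h_k\|^2\log(ek)<\infty$.

Write $\Sc=\bigcup_{r\ge1}\Sc_r$ with classes of finite width. Apply this result to a countable dense subset of $\Sc_r$ to obtain a sequence $(h_{r,k})_k$. The set $\{\sum_kc_kh_{r,k}:\|c\|_1\le1\}$ is convex, and it is closed by \eqref{cont} and a diagonal argument. Hence it contains $\Sc_r$. Put $f_{2^{r-1}(2k-1)}=\beta_rh_{r,k}$. Since $\log(e2^rk)\le(r+1)\log(ek)$, both parts of \eqref{dictionary} hold if the constants $\beta_r>0$ are small enough.
\end{proof}

\begin{Lem}\label{regret}
If Assumption 1 holds and $\theta$ has a sign in $\Sc$, then \eqref{key} holds.
\end{Lem}

\begin{proof}
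\emph{Step 1: the errors of the medians.} Put $\xi_k=\sqrt\nu(\hat\mu_k-\langle f_k,\theta\rangle)$. We claim that
\begin{equation}\label{mom}
\PP(|\xi_k|>50My)\le(eky)^{-16}\qquad\text{for all }\nu,\ k\text{ and }y\ge1 .
\end{equation}
Note that $g_k\le18\log(ek)$. If $g_k>\nu$, then $\|f_k\|_2^2\le18/\nu$. Since $\|\theta\|_2\le2M$, we get $|\xi_k|\le9M$.

If $g_k\le\nu$, the variables in step (1) of Algorithm \ref{alg1} have mean $\langle f_k,\theta\rangle$ and variance at most $2M^2\|f_k\|_2^2$. Each batch has at least $\nu/(2g_k)$ elements, so its mean has variance at most $72M^2/\nu$. The event in \eqref{mom} requires at least half of the batch means to deviate by more than $50My/\sqrt\nu$. By Chebyshev's inequality and independence, its probability is at most
\[
2^{g_k}\Big(\frac{72}{2500\,y^2}\Big)^{g_k/2}\le(ey)^{-g_k}\le(eky)^{-16}.
\]
This proves \eqref{mom}. For $\xi=(\xi_k)_k$ we conclude that
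\begin{equation}\label{tight}
\sup_\nu\E\|\xi\|_\infty^4<\infty,\qquad\lim_{k_0\to\infty}\ \sup_\nu\ \PP\Big(\sup_{k>k_0}|\xi_k|>50M\Big)=0 .
\end{equation}

\emph{Step 2: a bound of order $\nu^{-1/2}$.} For $c\in\ell^1$ and $z\in\ell^\infty$ define
\[
H(c,z)=\sum_k\big(c_kz_k-50M|c_k|\big)-\|c\|_1^2,
\]
so that $\Psi(c)=\sqrt\nu\,d_1-\sqrt\nu D(s_c)+H(c,\xi)$. The set $\K_0=\{c\in\K:D(s_c)=0\}$ is non-empty, because $\theta$ has a sign in $\Sc$. The definition of $\hat c$ gives
\begin{equation}\label{basic}
\sqrt\nu D(s_{\hat c})\le H(\hat c,\xi)-\sup_{c\in\K_0}H(c,\xi)+1/\nu .
\end{equation}
We bound the supremum from below by its value at one fixed element of $\K_0$, and use $H(\hat c,\xi)\le(\|\xi\|_\infty^2-\|\hat c\|_1^2)/2$. This yields
\begin{equation}\label{rough}
\sqrt\nu D(s_{\hat c})+\tfrac12\|\hat c\|_1^2\le C\big(1+\|\xi\|_\infty^2\big),
\end{equation}
where $C$ does not depend on $\nu$. By \eqref{tight}, $\sqrt\nu D(s_{\hat c})$ is uniformly integrable. It therefore suffices to prove that it tends to zero in probability.

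\emph{Step 3: a compactness argument.} Fix $R$, $k_0$ and $\rho>0$, and let
\[
\mathcal Z=\{z:\ \|z\|_\infty\le R,\ \ |z_k|\le50M\text{ for all }k>k_0\}.
\]
We claim that there is a $\delta>0$ such that
\begin{equation}\label{usc}
H(c,z)\le\sup_{c'\in\K_0}H(c',z)+\rho
\end{equation}
for all $z\in\mathcal Z$ and all $c\in\K$ with $\|c\|_1\le R$ and $D(s_c)\le\delta$.

Otherwise there are pairs $(c^{(i)},z^{(i)})\in\K\times\mathcal Z$ that violate \eqref{usc}, with $\|c^{(i)}\|_1\le R$ and $D(s_{c^{(i)}})\to0$. Along a subsequence they converge coordinatewise to some $(c,z)$. By \eqref{cont} we have $|s_c|=1$ almost everywhere and $D(s_c)=0$, that is, $c\in\K_0$. For $k>k_0$ the terms $c_k^{(i)}z_k^{(i)}-50M|c_k^{(i)}|$ are non-positive. Fatou's lemma and then dominated convergence give
\[
\limsup_iH(c^{(i)},z^{(i)})\le H(c,z)=\lim_iH(c,z^{(i)}).
\]
This contradicts the violation of \eqref{usc}, and the claim follows.

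By \eqref{tight} and \eqref{rough} we can choose $R$ and $k_0$ such that, for every $\nu$, the event
\[
\xi\in\mathcal Z,\qquad\|\hat c\|_1\le R,\qquad\sqrt\nu D(s_{\hat c})\le R
\]
has probability at least $1-\rho$. Once $R/\sqrt\nu\le\delta$, the inequalities \eqref{basic} and \eqref{usc} give $\sqrt\nu D(s_{\hat c})\le\rho+1/\nu$ on this event. As $\rho$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

The coverage statement and part (1) follow from Theorem \ref{thm1} and Slutsky's lemma. For part (2), Assumption 1 and $|\hat m_{\ell,b}|\le M$ give $\E Z_{\ell,i}^2\le4M^3$. Hence $\E\hat\tau^2$ is bounded uniformly over the distributions under consideration. The variable $U_{\ell,i}+U'_{\ell,i}$ is $Z_{\ell,i}$ minus its conditional mean, so the second term in \eqref{dec} has second moment $O(1/n)$, again uniformly. The first term in \eqref{dec} is non-positive. Consequently
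\[
\sqrt n(\hat d_1-d_1)+z_{1-\alpha}\hat\tau\le O_\PP(1),
\]
and the left-hand side is smaller than $\sqrt n(\epsilon-d_1)$ with probability tending to one. \qed

\subsection{Proof of the statement in Example \ref{ex}(b)}\label{secex}

Let $\mathcal C'$ be a countable family of sets of positive measure in $\mathcal C$. For $j\ge0$ let $G_j$ be the supremum of $|W(\mathbf 1_C)|$ over all $C\in\mathcal C'$ with $e^{-j-1}<\lambda(C)\le e^{-j}$. The $L^2(\lambda)$-covering numbers of a VC class grow polynomially. Dudley's entropy bound therefore gives $\E G_j\le K\sqrt{(j+1)e^{-j}}$, where $K$ depends only on $\mathcal C$. By Gaussian concentration,
\[
\PP\Big(G_j>(K+y)\sqrt{(j+1)e^{-j}}\Big)\le e^{-(j+1)y^2/2}\qquad(y>0);
\]
see van der Vaart and Wellner (1996) for these three facts. Summing over $j$ shows that
\[
\E\sup_{C\in\mathcal C'}\frac{|W(\mathbf 1_C)|}{w(\lambda(C))}\le K',
\]
with $K'$ independent of $\mathcal C'$.

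Let $\Sc_r$ be the subclass on which the sum \eqref{levy} is at most $r$. Finitely many elements of $\Sc_r$ involve only countably many sets, and $W(\mathbf 1_U)=\sum_iW(\mathbf 1_{C_i})$ almost surely. Thus $\Sc_r$ has width at most $1+2rK'$, and $\Sc=\bigcup_{r\in\mathbb N}\Sc_r$ is admissible. \qed

\subsection{Proof of Theorem \ref{thm3}}

Under (1), every $\theta\in\Theta(v)$ has a sign in the class of Example \ref{ex}(b) built from cubes. This class does not depend on $v$, and Assumption 1 holds with $M=2$. Theorems \ref{thm1} and \ref{thm2} then give (2) and (4), and (2) implies (3).

From now on we assume that (1) fails. We prove \eqref{fail}, which excludes (3), and we disprove (4). We use priors with matching moments, as in Lepski et al.\ (1999) and Cai and Low (2011); for one-sided problems see Juditsky and Nemirovski (2002) and Carpentier et al.\ (2021). A single unfavourable curve is then extracted with Fatou's lemma, as is customary for individual lower bounds (Gy\"orfi et al., 2002, Chapter 3). The idea is that a few deep negative bumps can be hidden among many positive ones, whose number is not restricted in $\Theta(v)$.

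\begin{Lem}\label{priors}
Let $L\in\mathbb N$, $A=2^{-8}\sqrt L$ and $q=11^{-L}/2$. There are probability measures $\pi_0$ on $[0,A]$ and $\pi_1$ on $\{-A\}\cup[0,A]$ with equal means and $\pi_1(\{-A\})=q$ such that the following holds. For every $\gamma\in[0,1]$, the normal mixtures $F_\omega=\int N(\gamma t,1)\,\pi_\omega(dt)$ satisfy
\[
\chi^2(F_1,F_0)\le4\cdot2^{-14(L+1)}.
\]
\end{Lem}

\begin{proof}
Let $l_0,\dots,l_L$ be the Lagrange polynomials for the nodes $t_i=iA/L$. Then
\[
\sum_{i=0}^L|l_i(-A)|\le\sum_{i=0}^L\frac{(2L)^L}{i!\,(L-i)!}=\frac{(4L)^L}{L!}\le(4e)^L\le11^L .
\]
The signed measure $\Lambda=q\big(\delta_{-A}-\sum_il_i(-A)\delta_{t_i}\big)$ annihilates all polynomials of degree at most $L$ and has total variation at most $1$. Its positive and negative parts therefore have the same mass, which is at most $1/2$. Adding the missing mass at $0$ turns them into probability measures $\pi_1$ and $\pi_0$ with $\pi_1-\pi_0=\Lambda$.

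The density of $F_0$ is at least $\varphi/2$, where $\varphi$ is the standard normal density. Using $\int\varphi(y-t)\varphi(y-t')/\varphi(y)\,dy=e^{tt'}$, we obtain
\[
\chi^2(F_1,F_0)\le2\iint e^{\gamma^2tt'}\Lambda(dt)\Lambda(dt')\le2\sum_{i>L}\frac{A^{2i}}{i!}\le2\sum_{i>L}\Big(\frac{eA^2}{L}\Big)^i .
\]
Since $eA^2/L\le2^{-14}$, the bound follows.
\end{proof}

\emph{Step 1: choice of the scales.} We may replace $v_i$ by $\min(v_i,i^{-2})$. This shrinks $\Theta(v)$, and the series in (1) still diverges. The latter is clear if only finitely many terms change. Otherwise $v_i>i^{-2}$ for infinitely many $i$, and for each such $i$ the new terms with index in $(i/2,i]$ add up to at least $1/2$.

For $j\ge1$ put $V_j=2^{-jd}$, with $V_0=1$, and $k_j=\#\{i:V_j<v_i\le V_{j-1}\}$. Then $k_j\le V_j^{-1/2}$ and $\sum_jk_j\sqrt{jV_j}=\infty$. The indices with $k_j<V_j^{-1/4}$ contribute a finite amount to this series. Hence, for any $j_0$, the set $\{j\ge j_0:k_j\ge V_j^{-1/4}\}$ can be split into consecutive finite sets $\J_1,\J_2,\dots$ with
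\begin{equation}\label{blocks}
\sum_{j\in\J_r}k_j\sqrt{jV_j}\ge r .
\end{equation}
We take $j_0\ge16$ large enough for the requirements below. Let $A_j,q_j,\pi_{j,0},\pi_{j,1}$ be given by Lemma \ref{priors} with $L_j=\lfloor jd/16\rfloor$, and put $K_j=k_j11^{L_j}$. Then
\begin{equation}\label{Kj}
K_jq_j=k_j/2,\qquad K_j\le V_j^{-3/4}\le2^{12(L_j+1)} .
\end{equation}
For large $j$, the slab of points with first coordinate in $(\frac1{j+1},\frac1j)$ contains $K_j$ disjoint open cubes of volume $V_j$. We fix them and call them the cubes of level $j$. We also fix an infinitely differentiable $\theta_0:\X\to[0,1]$ with $\int\theta_0>\epsilon$ that vanishes when the first coordinate is near $0$. For large $j_0$ it vanishes on all these slabs.

\medskip
\emph{Step 2: the priors.} Let $\psi:\mathbb R^d\to[0,1]$ be infinitely differentiable and positive exactly on $(0,1)^d$. Let $\psi_Q$ be its translate and dilate that is positive exactly on the cube $Q$. For a sample size $n=n^{(r)}$ to be chosen, define
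\[
\theta_r=\sum_{j\in\J_r}\ \sum_{Q\text{ of level }j}\frac{t_Q}{\sqrt{2nV_j}}\,\psi_Q .
\]
Under hypothesis $\omega\in\{0,1\}$ the $t_Q$ are independent, with law $\pi_{j,\omega}$ at level $j$. With $c_\psi=2^{-1/2}\int\psi$ we have
\[
\sqrt n\,\|\theta_r\|_1=c_\psi\sum_{j\in\J_r}\sqrt{V_j}\sum_{Q\text{ of level }j}|t_Q|,
\]
and the law of this variable does not depend on $n$. Let $b_{r,\omega}$ be the mean of $\|\theta_r\|_1$ under hypothesis $\omega$. As $\pi_{j,0}$ and $\pi_{j,1}$ have equal means, their first absolute moments differ by $2q_jA_j$. Hence \eqref{blocks} and \eqref{Kj} give
\[
\Delta_r:=\sqrt n\,(b_{r,1}-b_{r,0})=c_\psi\sum_{j\in\J_r}k_jA_j\sqrt{V_j}\ \longrightarrow\ \infty .
\]

Under either hypothesis, the variance of $\sqrt n\|\theta_r\|_1$ is at most $\sum_{j\in\J_r}K_jA_j^2V_j\le\sum_{j\in\J_r}L_jV_j^{1/4}$. The number of negative $t_Q$ at level $j$ is either zero or binomial with mean $k_j/2$. It exceeds $k_j$ with probability at most $2/k_j\le2V_j^{1/4}$. Both bounds are summable in $j$. For large $j_0$ there are therefore numbers $\delta_r\le1/2$ with $\delta_r\to0$ such that, with probability at least $1-\delta_r$,
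\begin{equation}\label{good}
\sqrt n\,\big|\|\theta_r\|_1-b_{r,\omega}\big|\le\delta_r\quad\text{and}\quad\#\{Q\text{ of level }j:t_Q<0\}\le k_j\ \text{ for all }j\in\J_r .
\end{equation}
Let $\Pi_{r,\omega}$ be the law of $\theta_r$ under hypothesis $\omega$, conditioned on \eqref{good}.

Now choose $n^{(1)}<n^{(2)}<\dots$ so large that the following hold.
\begin{itemize}
\item[(i)] For all possible coefficients, $\theta_r$ and its derivatives up to order $r$ are bounded by $\epsilon2^{-r}$.
\item[(ii)] With probability at least $1-1/r$, every cube of every level $j\in\J_r$ contains at most $2n^{(r)}V_j$ covariates of the first group.
\end{itemize}
This is possible because only finitely many cubes are involved for each $r$. By (i), \eqref{good} and the definition of $k_j$,
\begin{equation}\label{member}
u\theta_0+\sum_{r\ge1}\theta_r\in\Theta^\infty(v)
\end{equation}
whenever $u\in[0,1]$ and each $\theta_r$ lies in the support of $\Pi_{r,0}$ or $\Pi_{r,1}$. The summands in \eqref{member} are non-zero on disjoint sets, so their $L^1$-norms add.

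\medskip
\emph{Step 3: the two hypotheses cannot be distinguished.} We show that there are $\zeta_r\to0$ such that, at sample size $n=n^{(r)}$ and for every fixed bounded measurable function $g$,
\begin{equation}\label{tv}
d_{TV}\Big(\int\PP_{g+\theta_r}\,d\Pi_{r,0},\ \int\PP_{g+\theta_r}\,d\Pi_{r,1}\Big)\le\zeta_r .
\end{equation}
Subtracting $g$ from the responses of the first group, we may assume that $g=0$. Consider first the unconditioned priors, and fix a design with the property in (ii). The likelihood depends on the coefficients only through independent statistics with laws $N(\gamma_Qt_Q,1)$, where
\[
\gamma_Q^2=\frac1{2nV_j}\sum_i\psi_Q^2(X_{1,i})\le1 .
\]
The quantity $1+\chi^2$ is multiplicative for product measures. By Lemma \ref{priors} and \eqref{Kj}, the $\chi^2$-divergence of the two mixtures is thus at most $\exp(\sum_{j\in\J_r}4^{-L_j})-1$. Accounting for the remaining designs and for the conditioning on \eqref{good}, we obtain \eqref{tv} with
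\[
\zeta_r=\Big(\exp\Big(\sum_{j\in\J_r}4^{-L_j}\Big)-1\Big)^{1/2}+\frac1r+2\delta_r .
\]

\medskip
\emph{Step 4: proof of \eqref{fail}.} Independently for each $r$, choose $\omega_r$ uniformly in $\{0,1\}$ and draw $\theta_r$ from $\Pi_{r,\omega_r}$. Put $\theta=\sum_{r\ge1}\theta_r$ and, at sample size $n=n^{(r)}$,
\[
P_r(\theta)=\PP_\theta\big(\sqrt n\,|T_n-d_1|\ge(\Delta_r-1)/2\big).
\]
Let $r$ be large, and condition on all $\theta_{r'}$ with $r'\ne r$. By \eqref{good}, the possible values of $d_1$ under $\omega_r=0$ and under $\omega_r=1$ are separated by a gap of length at least $(\Delta_r-1)/\sqrt n$. Comparing $T_n$ with the midpoint of this gap gives a test for $\omega_r$. By \eqref{tv}, its average error probability is at least $(1-\zeta_r)/2$. Hence $\E P_r(\theta)\ge(1-\zeta_r)/2$.

Fatou's lemma yields $\E\limsup_rP_r(\theta)\ge1/2$, so some realization satisfies $\limsup_rP_r(\theta)\ge1/2$. By \eqref{member} it belongs to $\Theta^\infty(v)$, and \eqref{fail} follows from $\Delta_r\to\infty$.

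\medskip
\emph{Step 5: statement (4) is false.} Consider tests that satisfy the level requirement in (4). Draw all $\theta_r$ independently from $\Pi_{r,1}$ and put
\[
\theta=u\theta_0+\sum_{r\ge1}\theta_r,\qquad u=\frac{\epsilon-\sum_{r\ge1}\|\theta_r\|_1}{\int\theta_0}.
\]
By (i) we have $u\in[0,1]$, so every realization lies in $\Theta^\infty(v)$ and has $d_1=\epsilon$. By Fatou's lemma, the average rejection probability at sample size $n=n^{(r)}$ is at most $\alpha+o(1)$ as $r\to\infty$.

We modify $\theta$ in two steps. First, define $u_r\in[0,1]$ like $u$, but with $b_{r,1}$ in place of $\|\theta_r\|_1$. By \eqref{good}, $\sqrt n|u-u_r|\le\delta_r/\epsilon$. Since the errors are standard normal and $|\theta_0|\le1$, replacing $u$ by $u_r$ changes the law of the data by at most $\delta_r/\epsilon$ in total variation. Second, replace $\theta_r$ by an independent draw $\theta_r'$ from $\Pi_{r,0}$. As $u_r$ does not depend on $\theta_r$, \eqref{tv} shows that this changes the average rejection probability by at most $\zeta_r$.

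The resulting random function lies in $\Theta^\infty(v)$ and satisfies
\[
d_1=\epsilon-b_{r,1}+\|\theta_r'\|_1\le\epsilon-(\Delta_r-1)/\sqrt n .
\]
Its average rejection probability is still at most $\alpha+o(1)$. For each $r$ choose a realization whose rejection probability does not exceed this average, and take $\theta=0$ at all other sample sizes. Along this sequence $\sqrt n(\epsilon-d_1)\to\infty$, but the rejection probability does not tend to $1$. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.

Bastian, P., Dette, H., Koletzko, L. and M\"ollenhoff, K. (2023a). Comparing regression curves -- an $L^1$-point of view. arXiv:2302.01121.

Bastian, P., Dette, H. and Koletzko, L. (2023b). Testing equivalence of multinomial distributions -- a constrained bootstrap approach. arXiv:2305.08609.

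Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 272--294.

Dette, H., M\"ollenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. \emph{J. Amer. Statist. Assoc.} 113, 711--729.

Gsteiger, S., Bretz, F. and Liu, W. (2011). Simultaneous confidence bands for nonlinear regression models with application to population pharmacokinetic analyses. \emph{J. Biopharm. Statist.} 21, 708--725.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177, 1243--1294.

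Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Ann. Statist.} 30, 498--527.

Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45, 377--384.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2162--2188. Preprint version: arXiv:1704.06431.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.

Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Math.} 159, 99--149.

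van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.

\endgroup
\end{document}
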